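# A Short Proof of the Optimality of Merged Measurements in Multilevel Agent-based Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group of agents can be observed as a whole or piece by piece. Lamarche-Perrin, Banisch and Olbrich proved that splitting a group never improves the Information Bottleneck trade-off, provided that measurements are deterministic and additive, and that the group lies inside a block of a reference measurement which is sufficient for the prediction target and has equiprobable micro-states on each level set. This paper gives a proof of their result, in full generality, that consists of one marginalisation and the fact that conditioning reduces entropy. Under the same assumptions, a short additional argument proves their three conjectures, in which the pieces may overlap.

**Keywords:** Information Bottleneck, Sufficient Statistics, Additive Measurements, Agent-based Models, Voter Model.

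## Table of Notations

| Symbol | Meaning |
|---|---|
| $\Omega=\{1,\dots,N\}$ | the agents |
| $S$ | finite set of states of one agent |
| $X=X^t$, $X_E$ | state at time $t$, and its restriction to $E\subset\Omega$ |
| $Y=\psi(X^{t+\tau})$ | prediction target |
| $\mu_E$, $\mu_{\mathcal E}$ | measurement of a subset, and of a collection of subsets |
| $\mathcal A,\mathcal B,\mathcal P$ | reference blocks, groups, and pieces of the groups |
| $T=\mu_{\mathcal B}(X)$, $U=\mu_{\mathcal P}(X)$ | merged and split measurements |

## 1 Introduction

Anyone who forecasts a system of many agents must decide how finely to observe it. Detailed observations may predict better, but they cost more to describe. The Information Bottleneck (IB) method [10] puts both effects into one objective, and Lamarche-Perrin, Banisch and Olbrich [7] used it to compare observation levels of agent-based models (see [5] for a survey of related reductions of Markov chains).

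Their main theoretical result [7, Theorems 2–4] discards many candidate measurements at once. Suppose that measurements are deterministic and additive. Suppose also that a reference measurement of disjoint blocks retains all information about the target, and that micro-states with the same reference value are equally likely. Then partitioning a group contained in a block leaves the predictive capacity unchanged and cannot lower the complexity.

The proof in [7] goes through two lemmas of five parts each, five conditional independence relations and several chain rules. Its aim is to control the dependence between the split measurement and the reference measurement, both with and without conditioning on the target. We show that this control is unnecessary. Summing out the unobserved agents shows directly that the merged measurement predicts as well as the full micro-state of the groups, and the split measurement lies between these two. The summation itself already occurs in [7, Lemma 2(1)–(2)], and we prove it afresh. The simplification is to conclude from it at once, which removes the other eight parts of the lemmas and the chain rule computation. This comparison refers to the 2015 preprint. We have not consulted its later journal version, and we know of no other proof.

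The underlying ideas are classical. Reading sufficiency off the form of a probability mass function is the Fisher–Neyman criterion [3], and distributions that depend only on a summarising statistic were studied by Freedman [4] and Lauritzen [8]. Harremoës and Tishby [6], and in greater generality Armstrong [1], show that an input may be replaced by a sufficient statistic in the unconstrained IB problem. Sufficiency is a hypothesis in those results, whereas here it must be shown to pass from blocks to groups. Deterministic additive measurements are essentially the strongly partition-determined functions of Madiman, Marcus and Tetali [9], who also use the substitution of one partial configuration for another with the same value.

The same summation leads to the case of overlapping pieces, which was left open in [7, Conjectures 1–3]. We prove these conjectures under the assumptions above. The one extra step reveals the pieces in order and applies the chain rule, a device familiar from proofs of Shearer's inequality [2]. The related bound [9, Theorem 2.5] concerns independent variables and a weighted sum of separate entropies. Here the agents may be dependent, and the bound is in terms of the joint entropy of the pieces.

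Section 2 fixes the framework. Section 3 gives the short proof and then treats overlaps. Section 4 draws a consequence for the Voter Model, and Section 5 concludes.

## 2 Optimal Prediction with Additive Measurements

### 2.1 The Information Bottleneck Objective

Let $(X^t)_{t\in\mathbb N}$ be a Markov chain on $S^\Omega$, and let $\psi$ be a possibly stochastic measurement with finitely many values. Throughout, we fix an arbitrary time $t$ and horizon $\tau$, and write $X=X^t$ and $Y=\psi(X^{t+\tau})$.

A measurement $Z$ of $X$ has *complexity* $I(X;Z)$ and *predictive capacity* $I(Z;Y)$. For $\beta\ge0$, the quantity to be minimised is
$$IB_\beta(Z)=I(X;Z)-\beta\,I(Z;Y).$$
When $Z$ is a function of $X$, its complexity is $H(Z)$. We use only textbook properties of entropy [3], chiefly the following: if $Z'$ is a function of $Z$, then $H(Z')\le H(Z)$ and $H(Y\mid Z)\le H(Y\mid Z')$.

### 2.2 Additive Generic Measurements

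**Definition 1.** A *deterministic generic measurement* is a family $(\mu_E)_{E\subset\Omega}$ of maps on $S^\Omega$ such that $\mu_E(x)$ depends only on $x_E$. It is *additive* if, for all disjoint $E,F\subset\Omega$:

- **(Add)** $\mu_{E\cup F}$ is a function of $(\mu_E,\mu_F)$;
- **(Sub)** $\mu_E$ is a function of $(\mu_{E\cup F},\mu_F)$.

For a collection $\mathcal E=(E_1,\dots,E_m)$, put $\mu_{\mathcal E}=(\mu_{E_1},\dots,\mu_{E_m})$. We also evaluate these maps on partial configurations that contain all the coordinates they need.

In [7], (Add) and (Sub) are written as vanishing conditional entropies of a generic state variable. They are properties of the maps on all configurations, and are used as such in the proof of [7, Lemma 1(1)]. Remark 1 below shows that this reading is needed for the result to hold.

## 3 Optimality of Nested Measurements

### 3.1 Definitions and Notations

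We are given:

- pairwise disjoint *blocks* $\mathcal A=(A_1,\dots,A_k)$, with union $A$;
- *groups* $\mathcal B=(B_1,\dots,B_k)$ with $B_i\subset A_i$, with union $B$;
- a partition of each $B_i$ into *pieces*, the collection of all pieces being $\mathcal P$.

The two measurements to be compared are $T=\mu_{\mathcal B}(X)$ and $U=\mu_{\mathcal P}(X)$.

### 3.2 Assumptions and General Reasoning

The assumptions are those of [7, Subsection 3.2.2]. They are needed only at the chosen $t$ and $\tau$.

- **(A1)** $\mu$ is deterministic and additive.
- **(A2)** $I(X;Y\mid\mu_{\mathcal A}(X))=0$.
- **(A3)** For $a\in S^A$, the probability $\Pr(X_A=a)$ depends only on $\mu_{\mathcal A}(a)$.

The three observations $X_B$, $U$, $T$ are successively coarser. We show that the two outer ones predict equally well, which forces the middle one to do the same.

### 3.3 Theorems

The following statements are Theorems 2, 3 and 4 of [7].

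**Theorem 1.** *Under (A1)–(A3), $I(X;T)\le I(X;U)$.*

**Theorem 2.** *Under (A1)–(A3), $I(T;Y)=I(U;Y)$.*

**Theorem 3.** *Under (A1)–(A3), $IB_\beta(T)\le IB_\beta(U)$ for all $\beta\ge0$. Moreover, the inequality is either strict for all $\beta$ or an equality for all $\beta$. In the terminology of [7], the $\beta$-border is infinite or defined everywhere.*

We need one lemma, which does not involve the pieces.

**Lemma 1.** *Under (A1)–(A3), $\Pr(X_B=b,\,Y=y)$ depends on $b$ only through $\mu_{\mathcal B}(b)$. In particular, $H(Y\mid X_B)=H(Y\mid T)$.*

### 3.4 Proofs

*Proof of Lemma 1.* By (A3) and (A2), both $\Pr(X_A=a)$ and, where defined, $\Pr(Y=y\mid X_A=a)$ depend on $a$ only through $\mu_{\mathcal A}(a)$. So $\Pr(X_A=a,Y=y)=f(\mu_{\mathcal A}(a),y)$ for some function $f$.

Write $a=(b,c)$ with $b\in S^B$ and $c\in S^{A\setminus B}$. Applying (Add) to $B_i$ and $A_i\setminus B_i$ for each $i$ gives $\mu_{\mathcal A}(b,c)=g(\mu_{\mathcal B}(b),c)$ for some function $g$. Hence
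$$\Pr(X_B=b,\,Y=y)=\sum_{c}f\big(g(\mu_{\mathcal B}(b),c),\,y\big),$$
which is the first claim. Normalising in $y$, we see that the law of $Y$ given $X_B$ is a function of $T$. It is therefore also the law of $Y$ given $T$. ∎

*Proof of Theorems 1, 2 and 3.* By (Add), $T$ is a function of $U$, so $H(T)\le H(U)$. This is Theorem 1. Since $U$ is in turn a function of $X_B$,
$$H(Y\mid X_B)\le H(Y\mid U)\le H(Y\mid T).$$
The two ends are equal by Lemma 1, which gives Theorem 2. Thus $IB_\beta(U)-IB_\beta(T)=H(U)-H(T)$ is nonnegative and independent of $\beta$, which is Theorem 3. ∎

The proof of the result of [7] is now complete. It used neither (Sub) nor the Markov property.

**Remark 1.** Additivity on the support of $X^t$ alone would not suffice. Take three binary agents whose state is constant in time and uniform on $\{x:x_1=x_3\}$, and let $Y=X_2$. Let $\mu_E(x)$ be the parity of $x_E$, except that $\mu_\Omega(x)=2$ when $x_1\ne x_3$. Then (Add) and (Sub) hold on the support, and (A2) and (A3) hold for $\mathcal A=(\Omega)$. Split $B=\{1,2\}$ into singletons. Then $T=X_1\oplus X_2$ is independent of $Y$, whereas $U=(X_1,X_2)$ determines $Y$.

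### 3.5 Generalisation to Overlapping Pieces

Now let the pieces of $B_i$ be arbitrary subsets with union $B_i$, and keep the notation $\mathcal P$ and $U$. Lemma 1 is unaffected, but $T$ need no longer be a function of $U$.

The next theorem establishes Conjectures 1, 2 and 3 of [7]. The new part is its first inequality, since [7] already points out that its lemmas would give the second.

**Theorem 4.** *Assume (A1)–(A3), and let the pieces form an arbitrary cover of each $B_i$ by subsets. Then*
$$I(X;T)\le I(X;U)\qquad\text{and}\qquad I(T;Y)\ge I(U;Y).$$
*Consequently, $IB_\beta(T)\le IB_\beta(U)$ for all $\beta\ge0$, and if equality holds for one $\beta>0$, then it holds for all $\beta$.*

*Proof.* Since $U$ is a function of $X_B$, Lemma 1 gives $I(U;Y)\le I(X_B;Y)=I(T;Y)$.

For the complexity, list the pieces as $E_1,\dots,E_m$ and set
$$D_j=E_j\setminus(E_1\cup\dots\cup E_{j-1}),\qquad V_j=\mu_{D_j}(X),\qquad V=(V_1,\dots,V_m).$$
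Let $n_j(s)$ be the number of $d\in S^{D_j}$ with $\mu_{D_j}(d)=s$. The sets $D_j$, some of which may be empty, partition each group. So (Add) makes $\mu_{\mathcal B}$ a function of $(\mu_{D_1},\dots,\mu_{D_m})$.

Summing the first claim of Lemma 1 over $y$ shows that $\Pr(X_B=b)$ depends only on $\mu_{\mathcal B}(b)$. Therefore, given $V=v$, the state $X_B$ is uniform on the $\prod_j n_j(v_j)$ configurations compatible with $v$, and
$$H(X_B\mid V)=\sum_j\mathbb E\log n_j(V_j).$$

Next, $E_j\setminus D_j\subset D_1\cup\dots\cup D_{j-1}$. By (Sub), the variables $U,X_{D_1},\dots,X_{D_{j-1}}$ thus determine $V_j$, and so leave at most $n_j(V_j)$ possible values for $X_{D_j}$. The chain rule gives
$$H(X_B\mid U)=\sum_jH(X_{D_j}\mid U,X_{D_1},\dots,X_{D_{j-1}})\le\sum_j\mathbb E\log n_j(V_j)=H(X_B\mid V).$$
Both $U$ and $V$ are functions of $X_B$, so subtracting from $H(X_B)$ yields $H(U)\ge H(V)$. Also $H(V)\ge H(T)$, because $T$ is a function of $V$.

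Finally,
$$IB_\beta(U)-IB_\beta(T)=\big[H(U)-H(T)\big]+\beta\big[I(T;Y)-I(U;Y)\big],$$
and both brackets are nonnegative. The last assertions follow. ∎

**Remark 2.** Overlaps can strictly reduce the predictive capacity. Take three independent fair bits, constant in time, with sums as measurements. Let $A=B=\{1,2,3\}$ and $Y=T=X_1+X_2+X_3$. The pieces $\{1,2\}$ and $\{2,3\}$ do not distinguish $(0,1,0)$ from $(1,0,1)$, so $I(U;Y)<H(Y)=I(T;Y)$.

## 4 Application to the Voter Model

In the Voter Model on the complete graph, $S=\{0,1\}$. At each step an ordered pair of distinct agents is drawn uniformly, and the second agent copies the first. The counts $\eta_E(x)=\sum_{i\in E}x_i$ form a deterministic additive measurement. In [7, Subsection 4.3], the reduction to $N+1$ candidate predictors of the total count relied on the conjectures. It can now be proved.

**Corollary 1.** *In the Voter Model on the complete graph, let $X^0$ be uniform and let $Y=\eta_\Omega(X^{t+\tau})$. For all $t$, $\tau$ and $\beta\ge0$, the minimum of $IB_\beta(\eta_{\mathcal E}(X))$ over all collections $\mathcal E$ of agent subsets is attained by a single count $\eta_{\{1,\dots,n\}}$ with $0\le n\le N$.*

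*Proof.* The initial law and the dynamics are invariant under permutations of the agents, and two binary configurations with the same total differ by a permutation. Hence $\Pr(X=x,Y=y)$ depends on $x$ only through $\eta_\Omega(x)$. This gives (A2) and (A3) for $\mathcal A=(\Omega)$. By Theorem 4, any collection can be replaced by its union $B$ without increasing $IB_\beta$. By symmetry, $IB_\beta(\eta_B(X))$ depends only on $|B|$. ∎

## 5 Conclusion and Perspectives

Under (A1)–(A3), the joint law of the block micro-state and the target depends on that micro-state only through the block measurement. Additivity passes this property on to the groups when the other agents are summed out. This single fact gives the result of [7] for partitions, and one further use of the chain rule extends the optimality of merging to overlapping covers.

The arguments require (A2) and (A3) to hold exactly. Bounds on what splitting can gain when they hold only approximately would be useful for weakly heterogeneous systems, and are not addressed here.
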